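# Stochastic Approximation of the Point at which the Regression Function Turns Positive: Efficiency under a One-Sided Slope Condition with a Prescribed Modulus

Claude

*Autonomous unpublished manuscript*

A function $r(x)$, non-positive for $x\le\theta$ and growing at least linearly for $x>\theta$, is observed in Gaussian white noise at sequentially chosen points. It may vanish identically to the left of $\theta$. The noise coefficient grows at most linearly and has a limit $\sigma_0$ at $\theta$. We construct a strongly consistent estimate of $\theta$. It is asymptotically normal with rate $t^{-1/2}$ and the least possible variance $\sigma_0^2/B^2$, provided $r$ has a right derivative $B>0$ at $\theta$ whose remainder obeys a modulus fixed in advance. This modulus may tend to zero arbitrarily slowly. Without it, we prove that no procedure has the same property.

## 1. INTRODUCTION

Let $r(x)\le 0$ for $x\le\theta$ and $r(x)>0$ for $x>\theta$, and let $X(t)$ solve the equation

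$$
dX(t)=-a(t)\big[(r(X(t))-\delta(t))\,dt+\sigma(t,X(t))\,d\zeta(t)\big] \tag{1.1}
$$

driven by a Wiener process $\zeta$. Sorour [13] introduced (1.1) as a continuous counterpart of Friedman's algorithm [2]. By the methods of [9] he proved convergence to $\theta$ with probability one and in the mean square. His Theorem 5.1 states that $t^{\alpha/2}(X(t)-\theta)$ is asymptotically normal for $a(t)=at^{-\alpha}$, $1/2<\alpha<2/3$, and suitable $\delta(t)$. This rate is slower than $t^{-1/3}$. Moreover, the theorem requires a positive two-sided derivative at $\theta$. It therefore excludes a *plateau*, that is, $r=0$ to the left of $\theta$, which is the case that makes the shift $\delta(t)$ necessary.

When $r$ changes sign at $\theta$ with slope $B$, the rate $t^{-1/2}$ and the variance $\sigma_0^2/B^2$ are classical; see Sacks [12], Venter [15], Lai and Robbins [5], and Polyak and Juditsky [10]. Yu, Banerjee and Ritov [16] recently obtained them by sequential tests and bisection. All these results assume the change of sign.

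The end of a plateau has been studied mainly for designs that do not depend on the observations. The rate $n^{-1/2}$ holds in parametric segmented models (Feder [1]). Nonparametric estimates were given by Mallik, Sen, Banerjee and Michailidis [8] and by Hušková, Neumeyer and Selk [4]. For a linear take-off, the best rate in [4] is about $n^{-1/3}$. Adaptive sampling for a jump was studied in [6]. We know of no earlier efficient procedure for the nonparametric problem with a continuous $r$ and a plateau.

We restart (1.1) periodically with new gains, move slightly to the right of the point reached, and extrapolate back to the level zero. Under the conditions **R1** and **C1** of [13], recalled in Section 3, and with only non-positivity and local Lipschitz continuity of $r$ to the left of $\theta$, we prove the following.

* The estimate converges with probability one. Its mean square error is $O(1/t)$ if a lower bound for the constant in **R1** is known, and is within an arbitrarily slowly growing factor of $1/t$ otherwise (Theorem 4.1).
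* Suppose also that the noise coefficient has a limit $\sigma_0$ and that $r$ has a right derivative $B$ with a prescribed modulus. Then $\sqrt t$ times the error is asymptotically $N(0,\sigma_0^2/B^2)$, and its second moment converges. Neither $B$ nor $\sigma_0$ need be known. This is our main result, Theorem 5.1. With no modulus, the same limit is approached as closely as desired (Theorem 5.2).

Section 6 treats plateaus with constant noise and shows that these results are sharp. No deterministic gains give (1.1) itself a mean square error $O(t^{-p})$ with $p>2/3$ for all $\theta$. The variance $\sigma_0^2/B^2$ can be improved only on a null set of $\theta$. Finally, no procedure attains this variance for all $r$ that are continuously differentiable on $[\theta,\infty)$, even when $B$ and $\sigma_0$ are known. Here the plateau differs from an ordinary root, where for known $B$ no local smoothness beyond differentiability is needed [12].

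Several ingredients are borrowed. The two-point slope estimate goes back to Venter [15]. A pilot estimate followed by a local linear step was used for inverse regression by Tang, Banerjee and Michailidis [14]. Doubling the periods and the Baire category method are standard devices. Lemma 6.1 rests on a finite-difference form of the van Trees inequality [3], and Theorem 6.2 is a bound of Le Cam's type [7].

## 2. BASIC ASSUMPTIONS AND NOTATIONS

Time starts at $0$. If the point $U(t)$ is used at time $t$, we observe

$$
dY(t)=r(U(t))\,dt+\sigma(t,U(t))\,d\zeta(t),\qquad Y(0)=0. \tag{2.1}
$$

The standing assumptions are those of [13].

(i) $r(x)\le0$ for $x\le\theta$ and $r(x)>0$ for $x>\theta$.

(ii) $\sigma$ is continuous. Both $r$ and $\sigma$ are locally Lipschitz in $x$, uniformly on bounded time intervals.

(iii) $\zeta$ is a standard Wiener process with respect to a filtration $(\mathfrak F_t)$.

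A *procedure* is a pair $U(t),\hat\theta(t)$ of non-anticipating measurable functionals of $Y$ for which (2.1) has a solution, unique in law on each finite time interval.

We write $\|\cdot\|_p$ for the $L^p$ norm, $\langle M\rangle$ for the quadratic variation, $x_+=\max(x,0)$, and $t_n=2^n$. Truncation at the level $c$ is denoted by $[z]_c=\max(-c,\min(z,c))$. A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

In Sections 4 and 5, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\theta$ and on the constants $K,B$ below. The threshold in the phrase "for large $n$" may depend on all the data.

## 3. CONDITIONS AND PRELIMINARIES

The conditions **R1**, **C1** and **C2** are taken from [13], and **R4⁺** is the right half of the condition **R4** used there.

*Conditions on the regression function*

**R1:** There is $K_1>0$ with $r(x)\ge K_1(x-\theta)$ for all $x>\theta$.

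**R4⁺:** There is $B>0$ such that
$$\varepsilon(x):=\sup_{0<y\le x}\Big|\frac{r(\theta+y)}{y}-B\Big|\to0\qquad\text{as }x\downarrow0 .$$

**R5($\omega$):** **R4⁺** holds and $\varepsilon(x)=O(\omega(x))$ as $x\downarrow 0$.

*Condition on the tuning sequence*

Our procedure depends on one non-decreasing real sequence $N_n$, $n\ge4$, with $4\le N_n\le n$. Let $N_\infty\le\infty$ be its limit.

**N1:** $K_1N_\infty>3$.

This holds automatically if $N_n\to\infty$.

*Conditions on the noise*

**C1:** $\sigma^2(t,x)\le K^2(1+x^2)$ for all $t,x$.

**C2:** $\sigma(t,x)\to\sigma_0$ as $t\to\infty$, $x\to\theta$.

We use two standard tools. The first can be found in [11, Chapter IV].

**Lemma 3.1.** A continuous local martingale $M$ starting at zero satisfies
$$\mathsf P\big(\sup|M|\ge x,\ \langle M\rangle_\infty\le v\big)\le2e^{-x^2/(2v)},\qquad x,v>0 .$$

**Lemma 3.2.** Let $\sigma\equiv\sigma_0>0$. For a given procedure, let $\mathsf P$ and $\tilde{\mathsf P}$ be the laws of the observations on $[0,t]$ under $r$ and $\tilde r$. Suppose that $\sup|\tilde r-r|\le q\sigma_0/\sqrt t$, and put
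$$L=\frac{d\tilde{\mathsf P}}{d\mathsf P},\qquad \mathcal I=\sigma_0^{-2}\,\mathsf E\int_0^t(\tilde r-r)^2(U(s))\,ds .$$
Then

$$
\mathsf EL^2\le e^{q^2},\qquad \|L-1\|_2\le\sqrt{\mathcal I}+2q\sqrt{e^{q^2}-1},\qquad \sup_F|\tilde{\mathsf P}(F)-\mathsf P(F)|\le\tfrac12\sqrt{\mathcal I}. \tag{3.1}
$$

**Proof.** Put $M_s=\sigma_0^{-1}\int_0^s(\tilde r-r)(U)\,d\zeta$ and $L_s=\exp(M_s-\langle M\rangle_s/2)$. Then $\langle M\rangle_t\le q^2$, and $L=L_t$ by Girsanov's theorem. The first bound follows from $L^2=\exp(2M_t-2\langle M\rangle_t)\exp\langle M\rangle_t$.

Next, $L-1=M_t+\int_0^t(L_s-1)\,dM_s$. By Doob's inequality the last integral has second moment at most $4q^2(e^{q^2}-1)$, which gives the second bound. The third is Pinsker's inequality, since $-\mathsf E\log L=\mathcal I/2$. ∎

## 4. CONVERGENCE THEOREMS

Put $U(t)=0$ for $t<16$. For $n\ge4$ let

$$
T_n=\frac{t_n}{N_n},\qquad s_n=t_n+3T_n,\qquad h_n=\frac{N_n^2}{\sqrt{t_n}},\qquad H_n=\frac{N_n^4}{\sqrt{t_n}} .
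$$

Note that $t_n^{1/3}<T_n$, $s_n<t_{n+1}$ and $H_n\to0$. The period $[t_n,t_{n+1})$ has three stages.

*Stage 1.* For $0\le u<T_n$ take $U(t_n+u)=X_n(u)$. Here $X_n(u)=0$ for $u\le t_n^{1/3}$, and afterwards

$$
dX_n(u)=-\frac{N_n}{u}\Big[dY(t_n+u)-\frac{\sqrt{t_n}}{u}\,du\Big]. \tag{4.1}
$$

The process is stopped if $|X_n|$ reaches $t_n$. Thus we run (1.1) with both $a$ and $\delta$ inversely proportional to the time since the restart. Put $\xi_n=X_n(T_n)$.

*Stage 2.* Observe for a time $T_n$ at $\xi_n+H_n$, and then for a time $T_n$ at $\xi_n+2H_n$. With $Y_n'$ and $Y_n''$ denoting the two increments of $Y$, put

$$
B_n=\max\Big\{\frac1{N_n},\ \frac{Y_n''-Y_n'}{T_nH_n}\Big\}.
$$

*Stage 3.* On $[s_n,t_{n+1})$ observe at $U_n=\xi_n+2h_n$. For $s_n\le t\le t_{n+1}$ put

$$
G_n(t)=(t-s_n)U_n-\Big[\frac{Y(t)-Y(s_n)}{B_n}\Big]_{t_nH_n}.
$$

Let $J=\bigcup_n[s_n,t_{n+1})$, and let $m(t)$ be the length of $J\cap[0,t]$. The estimate is

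$$
\hat\theta(t)=\frac1{m(t)}\sum_{n:\,s_n<t}G_n(t\wedge t_{n+1}), \tag{4.2}
$$

with $\hat\theta(t)=0$ as long as $m(t)=0$. By (ii), equation (2.1) has a pathwise unique solution for this design.

Stage 3 occupies at least a quarter of each period, and $t-m(t)\le16+3\sum_{t_n<t}t_n/N_n$. Hence

$$
m(t)\ge \frac t{16}\quad(t\ge32),\qquad \limsup_{t\to\infty}\Big(1-\frac{m(t)}t\Big)\le\frac6{N_\infty}. \tag{4.3}
$$

**Lemma 4.1.** If **R1**, **N1** and **C1** hold, then for large $n$

$$
\mathsf P(|\xi_n-\theta|\ge yh_n)\le2e^{-cN_ny},\qquad1\le y\le t_n^{1/4}, \tag{4.4}
$$

and $\|\xi_n-\theta\|_4\le Ch_n$.

**Proof.** We omit the index $n$ from $N,T,h,X,\xi$ and put
$$D=\sqrt{t_n},\qquad u_0=D^{2/3},\qquad s=\frac Ty=\frac{D^2}{Ny}.$$
For large $n$ we have $NK_1\ge3$. Since $N\le n$, we also have $s\ge D^{3/2}/N\ge N^2D^{4/3}>u_0$ for large $n$ and all admissible $y$. Define

$$
w(u)=\min(u,s),\qquad W(u)=w(u)(X(u)-\theta),\qquad u_0\le u\le T .
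$$

For large $n$, $|W(u_0)|=u_0|\theta|<ND/2$. Let $\tau$ be the first time at which $|W|=ND$, or $T$ if there is none. Up to $\tau$ we have $|X-\theta|\le ND/w\le ND^{1/3}$, so for large $n$ the process $X$ has not been stopped. Thus on $[u_0,\tau]$

$$
dW=\mu(u)\,du-N\,dM,\qquad M(u)=\int_{u_0}^u\frac{w(v)}v\,\sigma(t_n+v,X(v))\,d\zeta(t_n+v),
$$

where

$$
\mu(u)=\begin{cases}\big(W+ND-Nu\,r(X)\big)/u,&u<s,\\[2pt] (Ns/u)\big(D/u-r(X)\big),&u>s.\end{cases}
$$

If $-ND\le W\le0$, then $r(X)\le0$, and so $\mu\ge0$. If $W\ge ND/2$, then $\mu\le0$ by **R1**. Indeed, for $u<s$ we get $u\mu\le3W-NK_1W\le0$, and for $u>s$ we get $r(X)\ge K_1W/s\ge3D/(2s)>D/u$.

Suppose that $W(\tau)=ND$, and let $\tau'$ be the last earlier time at which $W=ND/2$. As $\mu\le0$ on $[\tau',\tau]$, we have $ND/2\le N|M(\tau)-M(\tau')|$. The same argument applies if $W(\tau)=-ND$. Consequently

$$
|W(\tau)|=ND\quad\text{implies}\quad\sup_{u\le\tau}|M(u)|\ge D/4. \tag{4.5}
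$$

By **C1**, $\sigma^2\le C(1+N^2D^2/w^2)$ up to $\tau$. Therefore

$$
\langle M\rangle_\tau\le C\int_{u_0}^\infty\frac{w^2(u)+N^2D^2}{u^2}\,du\le C(2s+N^2D^{4/3})\le3Cs .
$$

By (4.5) and Lemma 3.1, $\mathsf P(|W(\tau)|=ND)\le2e^{-cD^2/s}=2e^{-cNy}$. Outside this event, $\tau=T$ and $|\xi-\theta|<ND/s=yh$. This proves (4.4).

Finally, $|\xi|\le t_n$, so for large $n$

$$
\mathsf E(\xi-\theta)^4\le h^4\Big(1+8\int_1^\infty y^3e^{-cy}dy\Big)+2(t_n+|\theta|)^4e^{-ct_n^{1/4}}\le Ch^4 .\qquad∎
$$

**Theorem 4.1.** If **R1**, **N1** and **C1** hold, then $\hat\theta(t)\to\theta$ with probability one, and

$$
\mathsf E\sup_{t_n\le t\le t_{n+1}}(\hat\theta(t)-\theta)^2=O(N_n^8/t_n). \tag{4.6}
$$

In particular, $\mathsf E(\hat\theta(t)-\theta)^2=O(1/t)$ if $N_n$ is bounded.

**Proof.** Put $\Delta_n(t)=G_n(t)-(t-s_n)\theta$. Then

$$
m(t)(\hat\theta(t)-\theta)=\sum_{n:\,s_n<t}\Delta_n(t\wedge t_{n+1}). \tag{4.7}
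$$

Because of the truncation, $|\Delta_n(t)|\le\Gamma_n:=t_n(|\xi_n-\theta|+2h_n+H_n)$. Each $\Gamma_n$ is bounded, and Lemma 4.1 gives

$$
\|\Gamma_n\|_4\le CN_n^4\sqrt{t_n}\qquad\text{for large }n. \tag{4.8}
$$

By (4.3) and (4.7), $|\hat\theta(t)-\theta|\le16t_n^{-1}\sum_{k\le n}\Gamma_k$ on $[t_n,t_{n+1}]$ for $n\ge5$. Since $N_k$ is non-decreasing and $t_k$ is geometric, (4.6) follows. The right-hand side of (4.6) is summable, which gives convergence with probability one. ∎

**Remark 4.1.** If nothing is known about $K_1$, let $N_n\to\infty$. The factor $N_n^8$ may then grow as slowly as we please. The conditions **R2** and **R3**, by which the mean square results of [13] exclude a plateau, are not needed. Note that it is the estimate that converges; the design $U(t)$ is reset in every period.

## 5. THE ASYMPTOTIC NORMALITY OF THE PROCEDURE

We first compare the contribution of one period with an increment of $\zeta$. Put

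$$
Q_n(t)=\Delta_n(t)+\frac{\sigma_0}B\big(\zeta(t)-\zeta(s_n)\big),\qquad \varepsilon_n=\varepsilon(3H_n),
$$

$$
\kappa_n=\sup\{|\sigma(t,x)-\sigma_0|:\ t\ge t_n,\ |x-\theta|\le3H_n\}.
$$

Under **R4⁺** and **C2**, both $\varepsilon_n$ and $\kappa_n$ tend to zero.

**Lemma 5.1.** If **R1**, **R4⁺**, **N1**, **C1** and **C2** hold, then for large $n$ and all $t\in[s_n,t_{n+1}]$

$$
\|Q_n(t)\|_2\le C\sqrt{t_n}\,\big(N_n^{-1}+N_n^2\varepsilon_n+\kappa_n\big). \tag{5.1}
$$

Moreover,

$$
\limsup_{t\to\infty}\Big\|\sqrt t\,(\hat\theta(t)-\theta)+\frac{\sigma_0}{B}\frac{\zeta(t)}{\sqrt t}\Big\|_2\le C\Big(N_\infty^{-1/2}+\limsup_{n\to\infty}N_n^2\varepsilon_n\Big). \tag{5.2}
$$

**Proof.** We omit the index from $N,T,h,H,\xi$. Since $K_1\le B$, we may take $n$ so large that $NB\ge3$, $3H\le1$, $\varepsilon_n\le B/24$, and Lemma 4.1 applies.

Let $E_1=\{|\xi-\theta|<h\}$. On $E_1$ all points used in Stages 2 and 3 lie in $(\theta,\theta+3H]$, where $|\sigma|\le S:=K(2+|\theta|)$. Also $|\sigma_0|\le S$. Let $\eta'$ and $\eta''$ be the stochastic integrals contained in $Y_n'$ and $Y_n''$. Define

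$$
E_2=E_1\cap\{|\eta''-\eta'|\le\sqrt{t_n}\},
$$

$$
E_3=E_2\cap\Big\{\sup_{s_n\le t\le t_{n+1}}\Big|\int_{s_n}^t\sigma(v,U_n)\,d\zeta(v)\Big|\le N\sqrt{t_n}\Big\}.
$$

On $E_1$ the corresponding quadratic variations are at most $2S^2t_n/N$ and $S^2t_n$. Lemma 3.1 and (4.4) therefore give

$$
\mathsf P(E_3^c)\le6e^{-cN}. \tag{5.3}
$$

On $E_1$ we have $|r(\xi+2H)-r(\xi+H)-BH|\le6H\varepsilon_n$. Further, $\sqrt{t_n}/(TH)=N^{-3}\le B/4$ and $1/N<B/2$. Hence

$$
|B_n-B|\le6\varepsilon_n+N^{-3}\le B/2\qquad\text{on }E_2. \tag{5.4}
$$

On $E_1$ we also have $0<U_n-\theta<3h$, and so $0<r(U_n)\le6Bh$. Thus on $E_3$

$$
\frac{|Y(t)-Y(s_n)|}{B_n}\le\Big(12N^2+\frac{2N}B\Big)\sqrt{t_n}\le13N^2\sqrt{t_n}\le t_nH .
$$

So the truncation is inactive on $E_3$, and there

$$
Q_n(t)=(t-s_n)\frac{U_n-\theta}{B_n}\Big(B_n-\frac{r(U_n)}{U_n-\theta}\Big)-\int_{s_n}^t\Big(\frac{\sigma(v,U_n)}{B_n}-\frac{\sigma_0}B\Big)d\zeta(v).
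$$

By (5.4), the absolute value of the first term is at most
$$t_n\,\frac{6h}B\,(7\varepsilon_n+N^{-3})\le C\sqrt{t_n}\,(N^2\varepsilon_n+N^{-1}).$$
The event $E_2$ belongs to $\mathfrak F_{s_n}$, and on it the integrand in the second term is bounded by $C(\kappa_n+\varepsilon_n+N^{-3})$. By the Itô isometry and $E_3\subset E_2$, the norm $\|Q_n(t)I_{E_3}\|_2$ obeys the bound (5.1).

On the complement, (4.8), (5.3) and Hölder's inequality give

$$
\|Q_n(t)I_{E_3^c}\|_2\le\|Q_n(t)\|_4\,\mathsf P(E_3^c)^{1/4}\le CN^4e^{-cN}\sqrt{t_n}\le C\sqrt{t_n}/N .
$$

This proves (5.1).

Now put $\zeta_J(t)=\int_0^tI_J\,d\zeta$. By (4.7), the random variable in (5.2) equals

$$
\frac t{m(t)}\cdot\frac1{\sqrt t}\sum_{n:\,s_n<t}Q_n(t\wedge t_{n+1})+\frac{\sigma_0}B\Big(\frac{\zeta(t)}{\sqrt t}-\frac{\sqrt t\,\zeta_J(t)}{m(t)}\Big).
$$

We have $t/m(t)\le16$ for $t\ge32$ and $\sum_{t_n<t}\sqrt{t_n/t}\le4$, and any fixed number of periods contributes $o(1)$. By (5.1), the norm of the first term has upper limit at most $C(N_\infty^{-1}+\limsup N_n^2\varepsilon_n)$. The expression in the last parentheses has second moment $t/m(t)-1$, whose upper limit is at most $96/N_\infty$ by (4.3). This proves (5.2). ∎

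Given a modulus $\omega$, we choose

$$
N_n=\max\{4,\ \min(n,\omega_n^{-1/4})\},\qquad \omega_n=\sup_{k\ge n}\omega(3k^42^{-k/2}). \tag{5.5}
$$

The resulting procedure depends on $\omega$ only.

**Theorem 5.1.** Let $\omega$ be any modulus and let $N_n$ be given by (5.5). If **R1**, **R5($\omega$)**, **C1** and **C2** hold, then $\hat\theta(t)\to\theta$ with probability one, and

$$
\sqrt t\,(\hat\theta(t)-\theta)+\frac{\sigma_0}B\frac{\zeta(t)}{\sqrt t}\to0\qquad\text{in the mean square.}
$$

Consequently $\sqrt t\,(\hat\theta(t)-\theta)$ is asymptotically normal with mean $0$ and variance $\sigma_0^2/B^2$, and

$$
\lim_{t\to\infty}t\,\mathsf E(\hat\theta(t)-\theta)^2=\frac{\sigma_0^2}{B^2}.
$$

**Proof.** Since $\omega_n\downarrow0$, the sequence $N_n$ is non-decreasing and tends to infinity. So **N1** holds and Theorem 4.1 applies. As $3H_n\le3n^42^{-n/2}$, we have $\varepsilon_n=O(\omega_n)$. Also $N_n^2\omega_n\le\max(16\omega_n,\sqrt{\omega_n})\to0$. The right-hand side of (5.2) therefore vanishes. The last assertions follow because $\zeta(t)/\sqrt t$ is standard normal. ∎

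**Example 5.1.** By the same proof, the simple choice $N_n=n$ works whenever $\varepsilon(x)=o(|\log x|^{-2})$. This covers every $r$ satisfying (i), (ii), **R1** and $r(\theta+x)=Bx+O(x^{1+\gamma})$ as $x\downarrow0$, with $B>0$ and $\gamma>0$ unknown.

The modulus is the only hypothesis on $r$ and $\sigma$ in Theorem 5.1 that is not implied by those of [13, Theorem 5.1]. Without it we have the following result.

**Theorem 5.2.** Let **R1**, **R4⁺**, **C1** and **C2** hold. Let $N_n=\min(n,N)$, where $N\ge4$ and $N>3/K_1$. Then the left-hand side of (5.2) is at most $CN^{-1/2}$, with $C$ depending only on $K,B,\theta$. In particular,

$$
\limsup_{t\to\infty}t\,\mathsf E(\hat\theta(t)-\theta)^2\le\big(|\sigma_0|/B+CN^{-1/2}\big)^2 .
$$

**Proof.** Apply (5.2), noting that $N_\infty=N$ and $N_n^2\varepsilon_n\to0$. ∎

## 6. THE OPTIMALITY OF THE PROCEDURE

In this section $\sigma\equiv\sigma_0>0$. The constants $\sigma_0$ and $B>0$ are fixed, and a procedure may depend on them.

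We first show that (1.1) had to be modified.

**Theorem 6.1.** Let $r(x)=B(x-\theta)_+$. Let $X$ solve (1.1) with $X(t_0)=x_0$ and arbitrary positive continuous deterministic functions $a,\delta$. Put
$$e_n=\sup_{t_n\le t\le t_{n+1}}\|X(t)-\theta\|_2\qquad(t_n\ge t_0).$$
If $\int_{t_0}^\infty a\delta\,dt=\infty$, or if $\theta>x_0+\int_{t_0}^\infty a\delta\,dt$, then $\sum t_ne_n^3=\infty$. In particular, for such $\theta$ the mean square error is not $O(t^{-p})$ for any $p>2/3$.

**Proof.** For $Z=X-\theta$, Itô's formula gives

$$
\frac d{dt}\mathsf EZ=a\delta-aB\,\mathsf EZ_+,\qquad \frac d{dt}\mathsf EZ^2=2a\delta\,\mathsf EZ-2aB\,\mathsf EZ_+^2+a^2\sigma_0^2. \tag{6.1}
$$

If $\theta>x_0+\int a\delta$, the first identity keeps $\mathsf EZ$ below a negative constant, and the assertion follows.

In the other case, let $I_1,I_2,I_3$ be the integrals of $a,a^2,a\delta$ over $[t_n,t_{n+1}]$. Integrating (6.1), we obtain

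$$
I_3\le e_n(2+BI_1),\qquad \sigma_0^2I_2\le e_n^2+2e_nI_3+2Be_n^2I_1\le e_n^2(5+4BI_1).
$$

Since $I_1^2\le t_nI_2$, it follows that $I_1\le1+(5+4B)\sigma_0^{-2}t_ne_n^2$. Hence $I_3=O(e_n+t_ne_n^3)$. If $\sum t_ne_n^3$ were finite, then $e_n=O(2^{-n/3})$ would be summable too. This would give $\int a\delta<\infty$, a contradiction. ∎

We now consider arbitrary procedures. Let $\mathcal G$ be the set of continuous functions $g$ that vanish on $(-\infty,0]$ and have the following properties on $[0,\infty)$:

* $g'$ exists and is uniformly continuous, and $g'(0+)=B$;
* $B/2\le g'\le B$;
* $g(x)-Bx$ is bounded.

This set is complete in the metric $d(g,\tilde g)=\sup_{x>0}|g-\tilde g|+\sup_{x>0}|g'-\tilde g'|$. Let $\mathcal G_0$ consist of those $g\in\mathcal G$ that equal $Bx$ in a right neighbourhood of $0$. For $g\in\mathcal G$, the function $r(x)=g(x-\theta)$ satisfies (i), (ii), **R1** and **R4⁺**. For $g\in\mathcal G_0$ it satisfies **R5($\omega$)** for every $\omega$.

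Let $\mathsf P_{g,\theta}$ be the corresponding law of the observations. By (3.1), its restriction to $[0,t]$ is continuous in $(g,\theta)$ in total variation. This also ensures the measurability in $\theta$ needed below.

From now on $t$ runs through the positive integers. Put

$$
V(g,\theta)=\lim_{c\to\infty}\limsup_{t\to\infty}\mathsf E_{g,\theta}\min\{t(\hat\theta(t)-\theta)^2,c^2\},\qquad \Lambda_t(y)=\frac1t\int_0^tI_{\{U(s)\le y\}}\,ds .
$$

If $\sqrt t(\hat\theta(t)-\theta)$ is asymptotically $N(0,v)$, then $V=v$. In all cases $V\le\limsup t\,\mathsf E_{g,\theta}(\hat\theta(t)-\theta)^2$.

The next lemma shows that an efficient procedure must spend almost all its time to the right of $\theta$, at a distance much larger than $t^{-1/2}$.

**Lemma 6.1.** Let $g\in\mathcal G$, and suppose that $V(g,\theta)\le v<\infty$ on a bounded Borel set $\Theta$ of positive measure. Then $v\ge\sigma_0^2/B^2$. If $v=\sigma_0^2/B^2$, then for every $A\ge0$

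$$
\int_\Theta\mathsf E_{g,\theta}\,\Lambda_t(\theta+A/\sqrt t)\,d\theta\to0. \tag{6.2}
$$

**Proof.** Translation is continuous in $L^1$. Hence, for uniformly bounded measurable functions $f_t$ and fixed $\lambda$,

$$
\int_\Theta f_t(\theta+\lambda/\sqrt t)\,d\theta-\int_\Theta f_t(\theta)\,d\theta\to0. \tag{6.3}
$$

Let $\bar{\mathsf P}$ and $\bar{\mathsf E}$ refer to the joint law in which $\theta$ is uniform on $\Theta$ and the observations follow $\mathsf P_{g,\theta}$. Put
$$\beta=B/\sigma_0,\qquad Z=\sqrt t(\hat\theta(t)-\theta),\qquad p_t=1-\bar{\mathsf E}\Lambda_t(\theta),\qquad p=\liminf p_t .$$
Fix $0<\lambda<1<c$. By Fatou's lemma, $\limsup\bar{\mathsf E}[Z]_c^2\le v$.

Let $L$ be the density of $\mathsf P_{g,\theta+\lambda/\sqrt t}$ with respect to $\mathsf P_{g,\theta}$ on $[0,t]$. The two regression functions agree on $(-\infty,\theta]$ and differ by at most $B\lambda/\sqrt t$ elsewhere. So (3.1) gives

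$$
\big(\bar{\mathsf E}(L-1)^2\big)^{1/2}\le\beta\lambda\Big(\sqrt{p_t}+2\sqrt{e^{\beta^2\lambda^2}-1}\Big).
$$

By (6.3), $\bar{\mathsf E}\big(L\,[Z-\lambda]_c\big)=\bar{\mathsf E}[Z]_c+o(1)$. Thus

$$
\bar{\mathsf E}\big([Z]_c-[Z-\lambda]_c\big)=\bar{\mathsf E}\big((L-1)[Z-\lambda]_c\big)+o(1).
$$

The left-hand side is at least $\lambda\bar{\mathsf P}(|Z|\le c-1)\ge\lambda\big(1-\bar{\mathsf E}[Z]_c^2/(c-1)^2\big)$. On the right we use the Cauchy–Schwarz inequality and $|[Z-\lambda]_c|\le|[Z]_c|+\lambda$. Dividing by $\lambda$ and passing to the limit along a subsequence on which $p_t\to p$, we get

$$
1-\frac v{(c-1)^2}\le\beta\Big(\sqrt p+2\sqrt{e^{\beta^2\lambda^2}-1}\Big)(\sqrt v+\lambda).
$$

Letting $\lambda\to0$ and $c\to\infty$ yields $\beta^2pv\ge1$. Since $p\le1$, this proves $v\ge\beta^{-2}$. If $v=\beta^{-2}$, then $p_t\to1$, which is (6.2) for $A=0$.

For general $A$ put $\theta'=\theta+A/\sqrt t$. The first bound in (3.1) and $0\le\Lambda_t\le1$ give

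$$
\mathsf E_{g,\theta}\Lambda_t(\theta')\le e^{\beta^2A^2/2}\big(\mathsf E_{g,\theta'}\Lambda_t(\theta')\big)^{1/2}.
$$

Integrate over $\Theta$, and apply Jensen's inequality, (6.3) and the case $A=0$. ∎

**Theorem 6.2.** For every procedure and every $g\in\mathcal G$, in particular for $g(x)=Bx_+$, we have $V(g,\theta)\ge\sigma_0^2/B^2$ for almost all $\theta$.

**Proof.** Otherwise $V(g,\theta)\le v$ for some $v<\sigma_0^2/B^2$ on a bounded set of positive measure, contrary to Lemma 6.1. ∎

The last theorem shows that the modulus in Theorem 5.1 cannot be dispensed with by any method.

**Theorem 6.3.** Suppose that a procedure satisfies $V(g,\theta)\le\sigma_0^2/B^2$ for all $g\in\mathcal G_0$ and all $\theta$. Then for every $(g,\theta)$ in a dense $G_\delta$ subset of $\mathcal G\times\mathbb R$ there is a sequence of times tending to infinity along which

$$
\sqrt t\,(\hat\theta(t)-\theta)\to+\infty\qquad\text{in }\mathsf P_{g,\theta}\text{-probability.}
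$$

In particular, no procedure makes $\sqrt t(\hat\theta(t)-\theta)$ asymptotically $N(0,\sigma_0^2/B^2)$ for all $r$ satisfying (i), (ii), **R1** and **R4⁺**.

**Proof.** For $k=1,2,\dots$ let $O_k$ be the set of pairs $(g,\theta)$ such that

$$
\mathsf P_{g,\theta}\big(\sqrt t(\hat\theta(t)-\theta)>k\big)>1-1/k\qquad\text{for some }t\ge k .
$$

For fixed $t$ this probability is lower semicontinuous in $(g,\theta)$, by continuity in total variation and Fatou's lemma. So $O_k$ is open. Every point of $\bigcap_k O_k$ has the asserted property. By Baire's theorem it remains to prove that each $O_k$ is dense.

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $0\le\psi'\le4$. Replacing $g'(x)$ by $B+(g'(x)-B)\psi(x/\eta)$ for $x>0$ and letting $\eta\to0$ shows that $\mathcal G_0$ is dense in $\mathcal G$. It therefore suffices, given $g\in\mathcal G_0$, a bounded open interval $\Theta$ and $\eta>0$, to find $(\tilde g,\theta)\in O_k$ with $d(\tilde g,g)<\eta$ and $\theta\in\Theta$.

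Choose $\lambda\ge2k$ with $4\sigma_0^2/(B\lambda)^2<1/k$. Then choose $A\ge8\lambda$ with $4B\lambda/A<\eta$. Define

$$
g_t(x)=g\Big(x-\frac\lambda{\sqrt t}\,\psi\Big(\frac{x\sqrt t}A\Big)\Big).
$$

For large $t$, the function $g$ is linear on $[0,A/\sqrt t]$. On this interval $g_t'=B(1-\lambda\psi'/A)$, which lies in $[B/2,B]$ and equals $B$ near $0$. Beyond it, $g_t(x)=g(x-\lambda/\sqrt t)$. Hence $g_t\in\mathcal G$, and the uniform continuity of $g'$ gives

$$
\limsup_{t\to\infty}d(g_t,g)\le4B\lambda/A<\eta. \tag{6.4}
$$

Put $\theta'=\theta+\lambda/\sqrt t$. The functions $g_t(x-\theta)$ and $g(x-\theta')$ agree for $x\ge\theta+A/\sqrt t$, and differ by at most $B\lambda/\sqrt t$ everywhere. By (3.1), the total variation distance on $[0,t]$ between $\mathsf P_{g_t,\theta}$ and $\mathsf P_{g,\theta'}$ is at most

$$
\frac{B\lambda}{2\sigma_0}\Big(\mathsf E_{g,\theta'}\Lambda_t(\theta'+A/\sqrt t)\Big)^{1/2}.
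$$

Its average over $\theta\in\Theta$ tends to zero by (6.2), (6.3) and Jensen's inequality.

The event $\sqrt t(\hat\theta(t)-\theta)\le k$ implies $\sqrt t\,|\hat\theta(t)-\theta'|\ge\lambda/2$. Using (6.3) once more, and then Chebyshev's inequality for the truncated error and Fatou's lemma, we obtain

$$
\begin{aligned}
&\limsup_{t\to\infty}\frac1{|\Theta|}\int_\Theta\mathsf P_{g_t,\theta}\big(\sqrt t(\hat\theta(t)-\theta)\le k\big)\,d\theta\\
&\qquad\le\limsup_{t\to\infty}\frac1{|\Theta|}\int_\Theta\mathsf P_{g,\theta}\big(\sqrt t\,|\hat\theta(t)-\theta|\ge\lambda/2\big)\,d\theta\le\frac{4\sigma_0^2}{B^2\lambda^2}<\frac1k .
\end{aligned}
$$

So for every large $t$ there is $\theta\in\Theta$ with $(g_t,\theta)\in O_k$. Together with (6.4), this proves that $O_k$ is dense.

Finally, a procedure with the limit $N(0,\sigma_0^2/B^2)$ for all the stated $r$ would satisfy the hypothesis of the theorem and contradict its first conclusion. ∎
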